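# Effective Resistance in Imperfectly Observed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract** Each edge of an unknown network on $n$ vertices produces interactions at the times of a Poisson process whose rate is the weight of that edge. The effective resistance $R$ between two given vertices then has the dimension of time. How many multiples of $R$ must pass before we know $R$? We show that the answer is of order $n/\log n$. With no assumption on the weights, relative error $\varepsilon$ can be achieved in mean time of order $\big(\frac{n}{\varepsilon\log n}+\frac1{\varepsilon^2}\big)R$, and no procedure has a better guarantee. Using the resistance of the observed network can require time of order $nR/\varepsilon$.

**Keywords** network · effective resistance · statistical estimation · stopping rule · polynomial approximation

**Mathematics Subject Classification (2020)** 62G05 · 62L12 · 60G55 · 05C82

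## 1 Introduction

When the weights on a graph are rates, several notions of distance between two vertices are measured in units of time. Two are especially familiar.

*First passage percolation.* Give each edge an independent Exponential traversal time whose rate is its weight, and take the mean duration of the quickest route.

*Effective resistance.* Treat each weight as an electrical conductance, and take the resistance $R$ between the two vertices.

These agree on a tree, and in general the first is at least the second [7]. Now suppose the weights are unknown, and all we can do is watch interactions occur across edges at their respective rates. Aldous and Li [1] introduced this setting. They point out that the mean first passage time can be estimated in a time comparable with itself, however large the network, because the observations can be used to run the percolation. We ask the corresponding question for resistance, which seems not to have been considered.

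> How many multiples of $R$ must we wait before we know $R$?

### 1.1 The framework

Fix a known set $\mathcal V$ of $n\ge3$ vertices, containing two *terminals* $v^*$ and $v^{**}$. A *network* is a vector $\mathbf w=(w_e)$ of nonnegative weights indexed by all pairs $e$ of vertices. It is *connected* if the pairs of positive weight form a connected graph. Interactions across different pairs form independent Poisson processes of rates $w_e$. We write $\mathbf M(t)=(M_e(t))$ for the counts up to time $t$, and $G^{\rm obs}(t)$ for the network $\mathbf M(t)/t$.

Orient each pair arbitrarily, write $\nabla_ef$ for the increment along $e$ of $f:\mathcal V\to\mathbb R$, and set
$$Q_{\mathbf w}(f,g)=\sum_e w_e\,\nabla_ef\,\nabla_eg,\qquad Q_{\mathbf w}(f)=Q_{\mathbf w}(f,f).$$
The *effective conductance* between the terminals is
$$C(\mathbf w)=\min\{Q_{\mathbf w}(f):\ f(v^*)=1,\ f(v^{**})=0\},\tag{1}$$
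and we call a minimizer a *potential*. Without an argument, $C$ refers to the true network, and $R=1/C$.

### 1.2 Estimating resistance

The program proposed in [1] is to find stopping rules whose relative error is small uniformly over networks. Accordingly, consider a stopping time $T$ and an estimate $\widehat R$ announced at time $T$. Call this procedure *$\varepsilon$-accurate* if
$$\mathbb P\big(|\widehat R/R-1|\le\varepsilon\big)\ge0.95\quad\text{for every connected network on }\mathcal V .$$

**Theorem 1** *There is an absolute constant $K$ with the following property. Let $n\ge3$ and $0<\varepsilon\le1/2$, and put*
$$N=\frac{n}{\varepsilon\log n}+\frac1{\varepsilon^2}.$$
*(a) Some $\varepsilon$-accurate procedure has $\mathbb ET\le KNR$ on every connected network.*

*(b) Every $\varepsilon$-accurate procedure has $\mathbb ET\ge NR/K$ on some connected network.*

To see where $n/\log n$ comes from, suppose the terminals are joined by $n-2$ two-edge routes, as in Figure 2 of [1]. If the route through $y$ has weights $p_y$ and $q_y$, then
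$$C=\sum_y\frac{p_yq_y}{p_y+q_y}.\tag{2}$$
This is a sum of separate terms, like the entropy of a discrete distribution. For such sums it is well known that one can often beat the plug-in estimator by a logarithmic factor. The main content of Theorem 1 is that general networks are no harder, although they have $\binom n2$ unknown weights of arbitrary sizes and their conductance has no such decomposition.

Section 2 treats the naive estimator $C(G^{\rm obs}(t))$. Section 3 finds the optimal error at a fixed time and contains the main argument. Section 4 deduces Theorem 1. Earlier work, including the sources of the techniques we borrow, is discussed in section 5. Throughout, $K$ denotes a constant that may change from line to line.

## 2 The naive estimator

We begin with some standard consequences of (1). As a minimum of linear functions with nonnegative coefficients, $C(\cdot)$ is increasing, concave and homogeneous of degree one. Truncation shows that some potential takes values in $[0,1]$, and so $|C(\mathbf w)-C(\mathbf w')|\le\sum_e|w_e-w'_e|$.

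Let $H$ be the $(n-2)$-dimensional space of functions vanishing at both terminals. A potential $f$ for $\mathbf w$ satisfies
$$Q_{\mathbf w}(f,h)=0,\qquad Q_{\mathbf w}(f+h)=C(\mathbf w)+Q_{\mathbf w}(h),\qquad h\in H.\tag{3}$$
For a connected network, $Q_{\mathbf w}$ is an inner product on $H$. The potential is then unique and takes values in $[0,1]$. We refer to this as the *maximum principle*.

Write $\mathbf 1_e$ for a single edge of unit weight, and $\mathbf u$ for the diffuse network with all weights equal to $1/n$. Then $Q_{\mathbf u}(f)=\sum_y(f(y)-\bar f)^2$, where $\bar f$ is the average of $f$. Hence
$$(\nabla_ef)^2\le2Q_{\mathbf u}(f)\ \text{ for all }f,\qquad Q_{\mathbf u}(f)\le n/4\ \text{ if }0\le f\le1.\tag{4}$$

**Proposition 1** *For every network and every $t>0$,*
$$0\le C-\mathbb E\,C(G^{\rm obs}(t))\le\frac{n-2}{t},\qquad \operatorname{var}C(G^{\rm obs}(t))\le\frac Ct+\frac n{t^2}.$$

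*Proof.* We use the leave-one-out calculation familiar from least squares. Put $g(t)=\mathbb E\,C(\mathbf M(t))$. Concavity gives $g(t)\le tC$, and the Lipschitz property gives $g(t)/t\to C$ as $t\to\infty$. By the Mecke formula [5],
$$tg'(t)=\sum_etw_e\,\mathbb E\big[C(\mathbf M(t)+\mathbf 1_e)-C(\mathbf M(t))\big]=\mathbb E\sum_eM_e(t)\big[C(\mathbf M(t))-C(\mathbf M(t)-\mathbf 1_e)\big].$$
We claim that every multigraph $\mathbf m$ satisfies
$$\sum_{e:\,m_e\ge1}m_e\big[C(\mathbf m)-C(\mathbf m-\mathbf 1_e)\big]\le C(\mathbf m)+n-2.\tag{5}$$

Take $\eta>0$, let $\mathbf q=\mathbf m+\eta\mathbf u$, and let $f$ be its potential. Define $a_e\in H$ by $Q_{\mathbf q}(a_e,h)=\nabla_eh$ for $h\in H$, and put $\ell_e=Q_{\mathbf q}(a_e)$. The operator $\sum_eq_e\,a_e\otimes a_e$ is the identity on $H$, so $\sum_eq_e\ell_e=n-2$.

For $m_e\ge1$, let $f^e$ be the potential for $\mathbf q-\mathbf 1_e$, and let $d=\nabla_ef^e\in[-1,1]$. By (3) we have $f^e-f=d\,a_e$. Thus $\nabla_ef=d(1-\ell_e)$, and
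$$C(\mathbf q)-C(\mathbf q-\mathbf 1_e)=d^2(1-\ell_e)=(\nabla_ef)^2+d^2\ell_e(1-\ell_e)\le(\nabla_ef)^2+\ell_e .$$
Multiplying by $m_e\le q_e$, summing, and letting $\eta\downarrow0$ proves (5).

So $tg'(t)\le g(t)+n-2$, that is, $(g(t)/t)'\le(n-2)/t^2$. Integrating from $t$ to $\infty$ gives the bias bound. Since adding a unit edge raises $C(\cdot)$ by an amount in $[0,1]$, the Poisson Poincaré inequality [5] gives
$$\operatorname{var}C(\mathbf M(t))\le\sum_etw_e\,\mathbb E\big[C(\mathbf M(t)+\mathbf 1_e)-C(\mathbf M(t))\big]^2\le tg'(t)\le tC+n.\qquad\square$$

The order of the bias cannot be improved. In (2), let all the weights equal $\theta$. Given that a route has carried $k\ge1$ interactions, its mean contribution to $C(\mathbf M(t))$ is $(k-1)/4$. Therefore
$$\frac{C-\mathbb E\,C(G^{\rm obs}(t))}{C}=\frac{1-e^{-x}}x,\qquad x=2t\theta=\frac{4t}{(n-2)R}.$$
Reducing this relative bias to $\varepsilon$ takes time of order $nR/\varepsilon$. At times of order $nR/\log n$, the observed network displays only a vanishing fraction of the true conductance.

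## 3 Estimation at a fixed time

The next result says that a factor $\log n$ can be removed from the bias, and that nothing more can be gained.

**Theorem 2** *For all $n\ge3$ and $t,c>0$,*
$$\inf_{\widehat C}\ \sup_{\mathbf w:\ C(\mathbf w)\le c}\ \mathbb E\,|\widehat C-C(\mathbf w)|\ \asymp\ \min\Big(c,\ \sqrt{\frac ct}+\frac n{t\log n}\Big).$$
*The infimum is over estimators based on the observations up to time $t$, and the implied constants are absolute.*

We prove the upper bound in a form that adapts to the network. Define
$$\beta(t)=C\Big(\mathbf w+\frac{\mathbf u}{t\log n}\Big)-C(\mathbf w).$$
This is the effect of superimposing a diffuse network so weak that, by time $t$, it would have touched only a fraction of about $1/\log n$ of the vertices.

**Theorem 3** *For each $0<\delta<1$ there is a constant $K_\delta$ such that, for all $n\ge3$ and $t>0$, some estimator $\widehat C(t)$ satisfies*
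$$\mathbb E\,|\widehat C(t)-C|\le K_\delta\Big(\sqrt{\frac Ct}+\beta(t)+\frac{\min(C,n/t)}{\log^2n}+\frac{n^\delta}t\Big)\quad\text{for every network.}$$

By (1) and (4), $\beta(t)\le n/(4t\log n)$. So Theorem 3 with $\delta=1/2$ gives the upper bound in Theorem 2, except when the minimum there is $c$, in which case the estimator $0$ suffices.

The idea behind Theorem 3 is as follows. Half of the data supplies a trial potential $f$. Its energy $Q_{\mathbf w}(f)$ is linear in $\mathbf w$, hence easy to estimate, but it exceeds $C$. The excess is the first moment of a measure whose higher moments are polynomials in $\mathbf w$. We estimate about $\log n$ of those moments without bias and extrapolate. The difficulty is the variance, which we control with the maximum principle.

### 3.1 The lower bound

Both of our lower bounds come from one pair of priors.

**Lemma 1** *There is an absolute constant $\kappa>0$ such that the following holds. Suppose $t,c_0>0$ and*
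$$0<\Delta\le\kappa\Big(\sqrt{\frac{c_0}t}+\frac n{t\log n}\Big).$$
*Then there are distributions $\Pi_0,\Pi_1$ on connected networks with $c_0\le C\le c_0+\Delta$ such that*
$$\Pi_0(C\le c_0+\Delta/20)\ge0.98,\qquad \Pi_1(C\ge c_0+\Delta/2)=1,$$
*and the resulting laws of the observations up to time $t$ are within total variation distance $1/2$.*

*Proof.* Given $\mathbf M(t)$, the law of the interaction times does not depend on $\mathbf w$, so we need only compare counts. Put $\alpha=1/4000$ and $\kappa=\alpha/360$.

First suppose $\Delta\le2\kappa\sqrt{c_0/t}$. Join the terminals by an edge of weight $c_0$ or $c_0+\Delta$, and attach the other vertices to $v^*$ by unit edges. The relative entropy is at most $t\Delta^2/c_0\le4\kappa^2$, and Pinsker's inequality applies.

Otherwise $\Delta\le2\kappa n/(t\log n)$. Let $d=\lceil2\log n\rceil$. For polynomials $q$ of degree at most $d$, Lagrange interpolation gives
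$$q(\alpha)=\sum_{k=0}^d\lambda_kq(k^2),\qquad\lambda_k=\prod_{0\le j\le d,\ j\ne k}\frac{\alpha-j^2}{k^2-j^2}.$$
Here $\lambda_0>0$, and for $k\ge1$,
$$|\lambda_k|\le\frac{\alpha\,(d!)^2/k^2}{(d-k)!\,(d+k)!/2}\le\frac{2\alpha}{k^2}.$$
The positive and negative parts of the signed measure $\delta_\alpha-\sum_k\lambda_k\delta_{k^2}$ have the same mass, which is at least $1$. Normalize them to probability measures $\rho_1$ and $\rho_0$ respectively. These live on $[0,d^2]$ and have the same first $d$ moments. Moreover $\rho_1([\alpha,d^2])=1$, while $\rho_0((0,d^2])\le4\alpha=10^{-3}$.

To define $\Pi_i$, join the terminals with weight $c_0$ and put $\theta=\Delta/(n-2)$. Join each other vertex $y$ to $v^*$ with weight $\theta$ and to $v^{**}$ with weight $\theta\xi_y/\alpha$, where the $\xi_y$ are independent with law $\rho_i$. Then
$$C=c_0+\theta\sum_y\frac{\xi_y}{\xi_y+\alpha}.$$
This gives the assertions about $C$, using Markov's inequality for $\Pi_0$.

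The count on the edge $yv^{**}$ is Poisson with a random mean bounded by $L=t\theta d^2/\alpha$. Since $n-2\ge n/3$ and $d\le3\log n$, we have $L\le d/20$. Expand the Poisson probabilities in powers of the mean and cancel the first $d$ moments. This bounds the total variation distance between the two laws of the count by
$$\frac12\sum_{k+l>d}\frac{L^{k+l}}{k!\,l!}=\frac12\sum_{j>d}\frac{(2L)^j}{j!}\le\frac12\sum_{j>d}\Big(\frac e{10}\Big)^j\le e^{-d}\le n^{-2}.$$
Summing over $y$ finishes the proof. $\square$

For the lower bound in Theorem 2, take $c_0=c/2$, and let $\Delta$ be the largest value not exceeding $c/2$ that Lemma 1 allows. Suppose some estimator had mean error at most $\Delta/50$ whenever $C\le c$. Its error would reach $\Delta/5$ with probability at most $0.1$. The event $\{\widehat C<c_0+\Delta/4\}$ would then have probability at least $0.88$ under $\Pi_0$ and at most $0.1$ under $\Pi_1$, a contradiction.

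### 3.2 The estimator

We now prove Theorem 3, allowing $K$ to depend on $\delta$. Watching $\mathbf w$ for time $t$ is the same as watching $t\mathbf w/2$ for time $2$. So by homogeneity we may assume $t=2$, and we write $\beta=\beta(2)$. Put
$$\Lambda=48\log n,\qquad D=\lceil c_\delta\log n\rceil,$$
where $c_\delta\in(0,1]$ will be fixed in section 3.4. Note that $D\le2\log n\le\Lambda$.

From the first unit of time, form the *pilot network*
$$\mathbf p=2\mathbf M(1)+\Lambda\mathbf u .$$
Let $f$ be its potential, and put $\phi_e=\nabla_ef\in[-1,1]$. Give $H$ the inner product $\langle g,h\rangle=Q_{\mathbf p}(g,h)$, with norm $|\cdot|$, and define $a_e\in H$ by $\langle a_e,h\rangle=\nabla_eh$. By (4),
$$|a_e|^2\le2/\Lambda\le1.\tag{6}$$

List the interactions in the second unit of time as $e_1,e_2,\dots$, occurring at times $1+s_1<1+s_2<\cdots$. For $j\ge1$ set
$$\widehat\mu_j=j!\sum_{i_1<\dots<i_j}\phi_{e_{i_1}}\,\langle a_{e_{i_1}},a_{e_{i_2}}\rangle\cdots\langle a_{e_{i_{j-1}}},a_{e_{i_j}}\rangle\,\phi_{e_{i_j}}.\tag{7}$$
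In particular $\widehat\mu_1=\sum_i\phi_{e_i}^2$.

Let $\mathsf T_k$ be the Chebyshev polynomial of degree $k$. The roots of $\mathsf T_k(1-2x)$ are positive, so its coefficients alternate in sign, and their absolute values sum to $\mathsf T_k(3)\le6^k$. Define
$$r(x)=\frac{1-\mathsf T_D(1-2x)}{2D^2}=\sum_{j=1}^Dr_jx^j .$$
Since $r(\sin^2\vartheta)=D^{-2}\sin^2(D\vartheta)$, we have
$$r_1=1,\qquad\sum_j|r_j|\le6^D,\qquad0\le r(x)\le\min(x,D^{-2})\le\frac{2x}{1+D^2x}\quad(0\le x\le1).\tag{8}$$
Put
$$\widetilde C=\sum_{j=1}^Dr_j\widehat\mu_j,\qquad I=\big[\,C(\mathbf M(1))-n^2,\ C(\mathbf M(1))+n^2\,\big].$$
Our estimator $\widehat C$ is the point of $I$ nearest to $\widetilde C$. This last step only protects against a rare failure of the pilot network.

### 3.3 The bias

Write $\mathbb E'$ and $\mathrm{s.d.}'$ for mean and standard deviation conditional on $\mathbf M(1)$. Fix a potential $f^*$ for the true network with values in $[0,1]$, and define
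$$X=\sum_ew_e\,a_e\otimes a_e,\qquad\gamma=\sum_ew_e\phi_ea_e,\qquad z=f-f^*\in H .$$
Thus $X$ is the positive semidefinite operator with $\langle Xg,h\rangle=Q_{\mathbf w}(g,h)$. By (3), $\langle\gamma,h\rangle=Q_{\mathbf w}(f,h)=Q_{\mathbf w}(z,h)$ for $h\in H$, so $\gamma=Xz$.

Let $\nu$ be the spectral measure of $X$ at the vector $z$. The multivariate Mecke formula shows that $\mu_j:=\mathbb E'\widehat\mu_j$ satisfies
$$\mu_1=Q_{\mathbf w}(f)=C+\int x\,d\nu,\qquad\mu_j=\langle\gamma,X^{j-2}\gamma\rangle=\int x^j\,d\nu\quad(j\ge2).\tag{9}$$
Hence $\mathbb E'\widetilde C=C+\int r\,d\nu$. To use (8) we need $\nu$ to live on $[0,1]$. The next lemma is proved at the end of section 3.5.

**Lemma 2** *The event $\mathcal G=\{\|X\|\le1\}$ has probability at least $1-n^{-2}$.*

We therefore have
$$0\le\mathbb E'\widetilde C-C\le2W\quad\text{on }\mathcal G,\qquad\text{where }W=\int\frac{x}{1+D^2x}\,d\nu .\tag{10}$$

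To interpret $W$, consider the networks $\mathbf p+\zeta\mathbf w$ for $\zeta\ge0$. By (3), for $h\in H$,
$$Q_{\mathbf p+\zeta\mathbf w}(f+h)=C(\mathbf p)+|h|^2+\zeta C+\zeta\langle X(z+h),z+h\rangle .$$
Minimizing over $h$ shows that the potential and the conductance of $\mathbf p+\zeta\mathbf w$ are
$$f_\zeta=f-\zeta(1+\zeta X)^{-1}\gamma,\qquad C(\mathbf p+\zeta\mathbf w)=C(\mathbf p)+\zeta C+\int\frac{\zeta x}{1+\zeta x}\,d\nu .\tag{11}$$
Taking $\zeta=D^2$ gives
$$W=C(\mathbf w+D^{-2}\mathbf p)-C-D^{-2}C(\mathbf p).$$

Let $b=C-\mathbb E\,C(\mathbf M(1))$, so that $b\le\min(C,n)$ by Proposition 1. Monotonicity gives $\mathbb E\,C(\mathbf p)\ge2(C-b)$. Concavity, monotonicity and homogeneity give
$$\mathbb E\,C(\mathbf w+D^{-2}\mathbf p)\le(1+2D^{-2})\,C(\mathbf w+\Lambda D^{-2}\mathbf u).$$
The function $\lambda\mapsto C(\mathbf w+\lambda\mathbf u)-C$ is increasing, concave and zero at $0$, and $\Lambda D^{-2}\le K/\log n$. So its value at $\Lambda D^{-2}$ is at most $K\beta$. Altogether,
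$$\mathbb EW\le K\Big(\beta+\frac{\min(C,n)}{\log^2n}\Big).\tag{12}$$

For the stopping rule we also need a tail bound. By (3) and (4),
$$D^2W\le|z|^2=Q_{\mathbf p}(f^*)-C(\mathbf p)\le\frac{\Lambda n}4+2\big[Q_{\mathbf M(1)}(f^*)-C(\mathbf M(1))\big].$$
The bracket is nonnegative and has mean $b\le n$. Hence
$$\mathbb E\Big(W-\frac{Kn}{\log n}\Big)^+\le\frac{Kn}{\log^2n}.\tag{13}$$

### 3.4 The variance

In this section we condition on $\mathbf M(1)$ and assume that $\mathcal G$ holds. Define
$$S=1+\min(C,n)+4D^2W,\qquad\sigma^2=\sum_ew_e\phi_e^2|a_e|^2 .$$
We have $|\gamma|^2=\int x^2d\nu\le\int x\,d\nu\le2D^2W$. Also $\sigma^2\le\operatorname{tr}X\le n$, and $\sigma^2\le\mu_1$ by (6). So (9) gives
$$|\gamma|^2+\sigma^2\le S,\qquad\mu_1\le C+S.\tag{14}$$

The influence of one interaction across $e$ on the estimator is governed by the numbers
$$\phi_e^{(0)}=\phi_e,\qquad\phi_e^{(l)}=\langle a_e,X^{l-1}\gamma\rangle\quad(l\ge1).$$
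Cauchy–Schwarz gives $|\phi_e^{(l)}|\le S^{1/2}$. That bound is too weak, because it leads to a standard deviation larger than the bias we are trying to remove. We improve it with the following lemma, also proved in section 3.5.

**Lemma 3** *Let $B\ge1$. Suppose $\psi(\zeta)=\sum_{l\ge0}\psi_l\zeta^l$ has real coefficients with $|\psi_l|\le B$, and $|\psi(\zeta)|\le1$ for $0\le\zeta<1$. Then $|\psi_l|\le30\cdot216^l\,B^{1/2}$ for every $l$.*

By (11),
$$\nabla_ef_\zeta=\sum_{l\ge0}(-\zeta)^l\phi_e^{(l)},\qquad0\le\zeta<1 .$$
But $f_\zeta$ is the potential of a connected network, so the maximum principle bounds the left side by $1$ in absolute value. Lemma 3 with $B=S^{1/2}$ yields
$$|\phi_e^{(l)}|\le30\cdot216^l\,S^{1/4}\quad\text{for all }e\text{ and }l.\tag{15}$$

Next we build the sums (7) one interaction at a time. Put $U_0(e,s)=\phi_e$, and for $k\ge1$ and $0\le s\le1$ define recursively
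$$Y_k(s)=\sum_{i:\ s_i\le s}U_{k-1}(e_i,s_i)\,a_{e_i}\in H,\qquad U_k(e,s)=\langle a_e,Y_k(s-)\rangle .$$
These variables are bounded by polynomials in the number of interactions, so all their conditional moments are finite. We claim that
$$\big(\mathbb E'|Y_k(s)|^2\big)^{1/2}\le S^{1/2}\,e^{Ds}\,(2/D)^{k-1}.\tag{16}$$
For $k=1$ the second moment is $s^2|\gamma|^2+s\sigma^2\le S$. For the inductive step, $Y_{k+1}(s)$ is the sum of $\int_0^sXY_k(s')\,ds'$ and a martingale. By (6), the martingale has second moment
$$\int_0^s\sum_ew_e|a_e|^2\,\mathbb E'\langle a_e,Y_k(s')\rangle^2\,ds'\le\frac2\Lambda\int_0^s\mathbb E'|Y_k(s')|^2\,ds' .$$
So passing from $k$ to $k+1$ multiplies the bound by at most $D^{-1}+(\Lambda D)^{-1/2}\le2/D$. This proves (16).

Now fix $2\le j\le D$. Classify the tuples in (7) by the number $k$ of their members that have arrived by time $1+s$. The conditional expectation of $\widehat\mu_j/j!$ at that time is then
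$$\frac{(1-s)^j}{j!}\mu_j+\sum_{k=1}^{j-1}\frac{(1-s)^{j-k}}{(j-k)!}\big\langle Y_k(s),X^{j-k-1}\gamma\big\rangle+\sum_{i:\ s_i\le s}U_{j-1}(e_i,s_i)\,\phi_{e_i}.$$
This is a martingale of finite variation. An interaction across $e$ at time $1+s$ makes it jump by
$$\sum_{k+l=j-1}\frac{(1-s)^l}{l!}\,U_k(e,s)\,\phi_e^{(l)},$$
and its variance is the expected sum of its squared jumps. Write $\|F\|_*^2=\int_0^1\sum_ew_e\,\mathbb E'F(e,s)^2\,ds$. Since $j!/l!\le D^{k+1}$, the triangle inequality gives
$$\mathrm{s.d.}'(\widehat\mu_j)\le\sum_{k+l=j-1}D^{k+1}\,\big\|U_k\phi^{(l)}\big\|_* .$$

In the term $k=0$ we have $l\ge1$ and $|U_0|\le1$, so
$$\|U_0\phi^{(l)}\|_*^2\le\sum_ew_e(\phi^{(l)}_e)^2=\langle\gamma,X^{2l-1}\gamma\rangle\le S.$$
For $k\ge1$ we have $\sum_ew_eU_k(e,s)^2\le|Y_k(s-)|^2$. So (15) and (16) give
$$D^{k+1}\|U_k\phi^{(l)}\|_*\le30\,D^2\,2^{k-1}\,216^D e^{D}\,S^{3/4}.$$
Summing over $k$ and $j$ and using (8), we find an absolute constant $K_0>1$ such that
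$$\mathrm{s.d.}'\Big(\sum_{j=2}^Dr_j\widehat\mu_j\Big)\le K_0^D\,S^{3/4}.$$

We now fix $c_\delta=\min(1,\delta/(5\log K_0))$, so that $K_0^D\le K_0n^{\delta/5}$. The conditional variance of $\widehat\mu_1$ is $\sum_ew_e\phi_e^4\le\mu_1\le C+S$. Thus, on $\mathcal G$,
$$\mathrm{s.d.}'(\widetilde C)\le\sqrt C+Kn^{\delta/5}S^{3/4}\le\sqrt C+K\Big(\frac S{\log^4n}+n^\delta\Big).\tag{17}$$
The last step uses $x^{3/4}y^{1/4}\le x+y$ with $x=S/\log^4n$ and $y=n^{4\delta/5}\log^{12}n$.

### 3.5 The upper bound

Projection onto $I$ is a contraction, so
$$|\widehat C-C|\le\min\big(|\widetilde C-C|,\,2n^2\big)+\operatorname{dist}(C,I).$$
Put $\xi=|C(\mathbf M(1))-\mathbb E\,C(\mathbf M(1))|$. Because $b\le n$ and $n^2\ge2n$,
$$\operatorname{dist}(C,I)\le(\xi-n)^+\le\min\big(\xi,\ \xi^2/(4n)\big).$$
Proposition 1 gives $\mathbb E\xi^2\le C+n$. Treating $C\ge n$ and $C<n$ separately, we get $\mathbb E\operatorname{dist}(C,I)\le\sqrt{2C}+1$.

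By (10), $|\widehat C-C|\le2W+Z$, where
$$Z=1_{\mathcal G}\,|\widetilde C-\mathbb E'\widetilde C|+2n^2\,1_{\mathcal G^c}+\operatorname{dist}(C,I).$$
From (12), $\mathbb ES\le K(1+\min(C,n)+\beta\log^2n)$. So (17) and Lemma 2 give
$$\mathbb EZ\le K\Big(\sqrt C+\frac{\beta+\min(C,n)}{\log^2n}+n^\delta\Big).\tag{18}$$
Together, (12) and (18) prove Theorem 3.

For later use, take $\delta=1/2$, use (13) in place of (12), and undo the scaling of time. With $n_*=n/\log n$, we obtain an absolute constant $K_1$ such that
$$\mathbb E\big(\,|t\widehat C(t)-tC|-K_1n_*\big)^+\le K_1\Big(\sqrt{tC}+\frac{n_*}{\log n}\Big)\quad\text{for all }\mathbf w\text{ and }t.\tag{19}$$

*Proof of Lemma 2.* We use the matrix Chernoff bound [11]. For a finite sum of independent positive semidefinite $d\times d$ random matrices, each of norm at most $\rho$, whose means add up to the identity, the least eigenvalue is at most $1/2$ with probability at most $d\,e^{-1/(8\rho)}$.

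Represent quadratic forms on $H$ as matrices relative to the deterministic inner product $Q_{\mathbf w+\Lambda\mathbf u}$. Then $Q_{\mathbf M(1)}+\Lambda Q_{\mathbf u}$ has mean equal to the identity. By (4), each interaction contributes a form of norm at most $2/\Lambda$. Split $\Lambda Q_{\mathbf u}$ into deterministic pieces of norm at most $2/\Lambda$, and approximate each Poisson count in total variation by a binomial count with the same mean.

It follows that, outside an event of probability at most $ne^{-\Lambda/16}=n^{-2}$,
$$Q_{\mathbf M(1)}+\Lambda Q_{\mathbf u}\ge\tfrac12\big(Q_{\mathbf w}+\Lambda Q_{\mathbf u}\big)\quad\text{on }H.$$
This says $Q_{\mathbf p}\ge Q_{\mathbf w}$ on $H$, which is the event $\mathcal G$. $\square$

*Proof of Lemma 3.* Fix $l$, and let $k$ be the least integer with $k\ge l$ and $36^k\ge B$. Then $6^k\le6^{l+1}B^{1/2}$. On $[0,1]$, the polynomial $q(x)=\sum_{i\le k}\psi_i(x/36)^i$ differs from $\psi(x/36)$ by at most $1/35$, so $|q|\le2$ there.

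The coefficients of $q$ in the basis $\mathsf T_i(1-2x)$, $0\le i\le k$, are Fourier cosine coefficients, hence at most $4$ in absolute value. Taking the coefficient of $x^l$ gives
$$36^{-l}|\psi_l|\le4\sum_{i\le k}6^i\le5\cdot6^k\le30\cdot6^lB^{1/2}.\qquad\square$$

## 4 A universal stopping rule

The natural way to turn Theorem 2 into a stopping rule is to keep doubling $t$ until $t\widehat C(t)$ is large. But the scale of the weights is unknown, so there are unboundedly many early opportunities to stop by mistake. We therefore wait until the time $\tau$ at which the terminals first lie in the same component of $\mathbf M(\cdot)$. We must check that this wait is affordable.

### 4.1 The time to connect the terminals

**Proposition 2** *For every connected network,*
$$\mathbb E\tau\le\frac{4nR}{\log n},\qquad\mathbb P(\tau\le s)\le\frac{ns}R\quad(s>0).$$

*Proof.* Let $0=x_0<\dots<x_k=1$ be the values of the potential $f^*$, and let $c_i$ be the total weight of the edges leaving $\{f^*\ge x_i\}$. Then
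$$C\ge\sum_{i=1}^k c_i(x_i-x_{i-1})^2\ge\frac{\min_ic_i}n .$$
Each of these cuts must carry an interaction by time $\tau$, which gives the second assertion.

For the first, fix $t>0$ and write $\mathbb P^t=\mathbb P(\,\cdot\mid\tau>t)$. Let $\pi_e$ be the $\mathbb P^t$-probability that $e$ has one end in the component of each terminal in $\mathbf M(t)$. The hazard rate of $\tau$ at $t$ is $\eta(t)=\sum_ew_e\pi_e$.

For $0\le s\le t$, let $\mathcal A(s)$ be the component of $v^*$ in $\mathbf M(s)$, and put $h_y(s)=\mathbb P^t(y\in\mathcal A(s))$. Thus $h_{v^*}=1$ and $h_{v^{**}}=0$. By the Mecke formula, $h_y$ is absolutely continuous. Its derivative is the sum over $e$ of $w_e$ times the $\mathbb P^t$-probability that an extra interaction across $e$ at time $s$ would bring $y$ into $\mathcal A(s)$ without connecting the terminals by time $t$. Keeping only edges at $y$,
$$h_y'(s)\ge\sum_{x:\ h_x(s)>h_y(s)}w_{xy}\big(h_x(s)-h_y(s)-\pi_{xy}\big).$$

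Put $F_s(y)=\log(h_y(s)+1/n)$ and $\ell=\log(n+1)$, so that $F_s(v^*)-F_s(v^{**})=\ell$. Divide the last inequality by $h_y(s)+1/n$ and sum over $y$. Since $\exp(x)-1\ge x^2$ for $x\ge0$,
$$\frac d{ds}\sum_yF_s(y)\ \ge\ \sum_ew_e\big(\exp|\nabla_eF_s|-1\big)-n\eta(t)\ \ge\ Q_{\mathbf w}(F_s)-n\eta(t)\ \ge\ C\ell^2-n\eta(t).$$
The sum on the left can increase by at most $n\ell$ over $[0,t]$. Hence $\eta(t)\ge C\ell^2/n-\ell/t$.

For $t\ge2nR/\ell$ the hazard rate is therefore at least $C\ell^2/(2n)$. So $\mathbb E\tau\le2nR/\ell+2nR/\ell^2\le4nR/\log n$. $\square$

### 4.2 The rule

We now prove Theorem 1(a). Let $t$ range over the numbers $2^j$, $j\in\mathbb Z$. Apply the estimator of (19) to the interactions in $(t,2t]$, and let $\widehat y_t$ be $t$ times the result. This estimates $y_t=tC$. For a large absolute constant $A\ge2K_1$, the rule is as follows.

> Examine the values $t\ge\tau$ in increasing order. At the first one with $\widehat y_t\ge2AN$, stop at time $T=2t$ and announce $\widehat R=t/\widehat y_t$.

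The announcement has relative error at most $\varepsilon$ if $|\widehat y_t-y_t|\le\varepsilon y_t/2$. So an error requires one of three events.

(i) *$\tau C<1/(100n)$.* By Proposition 2 this has probability at most $0.01$.

(ii) *Some $t$ with $1/(100n)\le y_t<AN$ has $\widehat y_t\ge2AN$.* There are at most $\log_2(200nAN)$ such values of $t$. Since $K_1n_*\le AN/2$, (19) and Markov's inequality bound the probability by
$$\frac{2K_1}{AN}\Big(4\sqrt{AN}+\frac{n_*}{\log n}\log_2(200nAN)\Big)\le\frac{8K_1}{\sqrt A}+2K_1\,\frac{3+\log_2(200x)}x,$$
where $x=AN/n_*\ge A$.

(iii) *Some $t$ with $y_t\ge AN$ has $|\widehat y_t-y_t|>\varepsilon y_t/2$.* By (19), $\mathbb E|\widehat y_t-y_t|\le2K_1(\sqrt{y_t}+n_*)$. So the probability is at most
$$\frac{4K_1}\varepsilon\Big(\frac4{\sqrt{AN}}+\frac{2n_*}{AN}\Big)\le\frac{16K_1}{\sqrt A}+\frac{8K_1}A.$$

Choose $A$ so that the bounds in (ii) and (iii) are each at most $0.02$. The three probabilities then total at most $0.05$.

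To bound $T$, let $t_0$ be the least power of two that is at least $\max(\tau,4ANR)$. This is a stopping time, so the blocks $(t,2t]$ with $t\ge t_0$ contain fresh independent data. By the bound in (iii), each fails to stop the rule with probability less than $1/4$. Therefore
$$\mathbb ET\le2\,\mathbb Et_0\sum_{i\ge0}2^i4^{-i}\le8\,(\mathbb E\tau+4ANR)\le KNR,$$
by Proposition 2. This proves Theorem 1(a).

### 4.3 No rule is faster

For Theorem 1(b), apply Lemma 1 with $c_0=1$, $\Delta=20\varepsilon$ and $t=\kappa'N$. Its hypothesis holds for a small absolute constant $\kappa'$, because either $N\le2/\varepsilon^2$ or $N\le2n_*/\varepsilon$. All the networks involved have $R\le1$.

Suppose an $\varepsilon$-accurate procedure had $\mathbb ET\le tR/10$ on each of them. Consider the event
$$\Big\{T\le t,\ \ \widehat R\ge\frac{1-\varepsilon}{1+\varepsilon}\Big\}.$$
Under $\Pi_0$ it has probability at least $1-0.02-0.05-0.1=0.83$. Under $\Pi_1$ a correct estimate is at most $(1+\varepsilon)/(1+10\varepsilon)$, which is less than $(1-\varepsilon)/(1+\varepsilon)$ for $\varepsilon\le1/2$. So the event has probability at most $0.05$ under $\Pi_1$. This contradicts Lemma 1 and completes the proof of Theorem 1.

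## 5 Final remarks

### 5.1 Earlier work

Valiant and Valiant [12] showed that quantities such as entropy and $L^1$ distance, for distributions on $n$ points, can be estimated from order $n/\log n$ samples. Sharp rates were obtained by polynomial approximation and moment matching in [3, 13, 14], and for several divergences in [2]. That theory concerns sums of terms that each involve one or two unknown probabilities. The sum (2) is of this kind: up to a linear term and a constant factor, it is the triangular discrimination $\sum_y(p_y-q_y)^2/(p_y+q_y)$. Our Lemma 1 is a routine use of the method of [13, 14], with squares as interpolation nodes as in [9]. What is new is the matching upper bound for arbitrary networks.

The closest precedent for the estimator is the work of Kong and Valiant [4] on explained variance in linear regression. They also recover a first spectral moment from unbiased estimates of higher ones, using sums over increasing tuples. Their variance bounds rest on moment conditions modelled on covariates with independent coordinates, which the incidence vector of a random edge does not satisfy. Expanding an inverse matrix around a pilot estimate, with corrections like (7), is the method of higher-order influence functions [6, 8]. Lemma 3 is a version of the classical two-constants principle. The step particular to networks is (15), where the maximum principle takes the place of any assumption on the sampling distribution.

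The spectral sparsification argument of Spielman and Srivastava [10] shows that $G^{\rm obs}(t)$ gives all resistances to relative error $\varepsilon$ once $t$ is a large multiple of $\varepsilon^{-2}R_{\max}\log n$. Here $R_{\max}$ is the largest resistance between the ends of an edge, and it cannot be bounded in terms of $n$ and $R$. Lemma 2 is the same argument applied after adding a diffuse network.

### 5.2 Individual networks

Theorem 1(b) is a worst-case statement, and we do not claim that our rule is the fastest on each network. A simple lower bound does hold on every network, both for resistance and for mean first passage time. It gives a rigorous form of the assertion $(*)$ argued heuristically in section 5.1 of [1].

Let $\Gamma$ be either functional. Adding weight $4/\Gamma$ between the terminals reduces its value to at most $\Gamma/4$. The two observed processes can be coupled to agree until time $s$, except with probability at most $4s/\Gamma$. So any procedure that is $1/2$-accurate for $\Gamma$ has $\mathbb P(T\le s)\le0.1+4s/\Gamma$, and hence $\mathbb ET\ge\Gamma/20$.

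For first passage percolation this settles the order of the observation time, at fixed accuracy, on every network. For resistance it leaves the range from $R$ to $nR/\log n$. It would be interesting to find a quantity that places a given network within that range.

### 5.3 Related functionals

Merging vertices reduces the conductance between two disjoint sets to the two-terminal case, so our results apply to it as well. The commute time of the discrete-time random walk between the terminals is $2R\sum_ew_e$. Since $\sum_ew_e\ge C$, counting interactions estimates the total weight to relative error $\varepsilon$ in mean time $O(R/\varepsilon^2)$. Thus Theorem 1(a) also gives a procedure for the commute time, with the same bound on $\mathbb ET$.

## References

1. David Aldous and Xiang Li. A framework for imperfectly observed networks. *J. Stat. Phys.*, 173:1303–1320, 2018.
2. Yanjun Han, Jiantao Jiao, and Tsachy Weissman. Minimax estimation of divergences between discrete distributions. *IEEE J. Sel. Areas Inf. Theory*, 1(3):814–823, 2020.
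3. Jiantao Jiao, Kartik Venkat, Yanjun Han, and Tsachy Weissman. Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inform. Theory*, 61(5):2835–2885, 2015.
4. Weihao Kong and Gregory Valiant. Estimating learnability in the sublinear data regime. In *Advances in Neural Information Processing Systems 31*, 2018.
5. Günter Last and Mathew Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2018.
6. Lin Liu, Rajarshi Mukherjee, Whitney K. Newey, and James M. Robins. Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.
7. Russell Lyons, Robin Pemantle, and Yuval Peres. Resistance bounds for first-passage percolation and maximum flow. *J. Combin. Theory Ser. A*, 86(1):158–168, 1999.
8. James Robins, Lingling Li, Eric Tchetgen, and Aad van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*, pages 335–421. IMS, 2008.
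9. Robert Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.
10. Daniel A. Spielman and Nikhil Srivastava. Graph sparsification by effective resistances. *SIAM J. Comput.*, 40(6):1913–1926, 2011.
11. Joel A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12(4):389–434, 2012.
12. Gregory Valiant and Paul Valiant. The power of linear estimators. In *52nd IEEE Symposium on Foundations of Computer Science*, pages 403–412, 2011.
13. Yihong Wu and Pengkun Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory*, 62(6):3702–3720, 2016.
14. Yihong Wu and Pengkun Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 47(2):857–883, 2019.
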